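# The Weakest Slater Condition for Lagrange Multipliers and Duality in Hilbert Spaces, with an Application to Constrained Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nam, Sandine and Tran-Dinh proved a multiplier rule and strong Lagrangian duality for convex programs in Hilbert spaces that have finitely many equations and a Slater point in the quasi-relative interior of the constraint set. We replace the quasi-relative interior by the larger set of *nontangential points* and prove that no larger set guarantees strong duality with dual attainment. More generally, for every infinite-dimensional convex constraint set and every closed convex cone defining an affine constraint, we determine exactly which positions of the Slater point give this guarantee. We obtain the corresponding characterization for the Karush–Kuhn–Tucker conditions and, when there are finitely many equations, for the absence of a duality gap. As an application, the dual of a feasible hard-margin support vector machine constrained to an $\ell^1$-type ball always has a solution.

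## 1. Introduction

Slater's condition is the most familiar way to secure Lagrange multipliers in convex programming. It is convenient because it only asks where one feasible point lies. In infinite dimensions many natural constraint sets have no interior points, which led Borwein and Lewis [1] to introduce the quasi-relative interior. Nam, Sandine and Tran-Dinh [11, Theorems 3.10 and 3.17] used this notion to study the problem

$$\min f(w)\quad\text{s.t.}\quad g_i(w)\le 0\ \ (i=1,\dots,m),\qquad Aw=b\in\mathbb R^q,\qquad w\in\Theta. \tag{1.1}$$

They obtained the Karush–Kuhn–Tucker (KKT) conditions and strong duality whenever some $u\in\operatorname{qri}(\Theta)$ satisfies $g_i(u)<0$ for all $i$ and $Au=b$.

Several refinements are known. Polyhedral constraints need not hold strictly [1, 6, 12]. For infinite-dimensional constraints there are quasi-relative interior conditions that also involve the objective and the optimal value [3]. For a fixed constraint system, strong duality can be characterized through the epigraphs of conjugate functions [4, 7], but these criteria must be checked anew for each system.

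Two earlier results are closest to ours. In finite dimensions, Waksman and Epelman [15] showed that a linear image of a closed convex cone is closed if the cone of feasible directions is closed at each point of the cone in the kernel; see also [13]. For pointwise bounds in Lebesgue spaces, Wachsmuth [14] showed that a Slater point strictly between the bounds is sufficient, and in a certain sense necessary, for the existence of multipliers.

In the first part of this paper, we find the weakest condition that depends only on the position of the Slater point. We allow a constraint $Aw-b\in K$, where $K$ is any closed convex cone in a Hilbert space, and fix $\Theta$, $K$, $u$ and $z=Au-b$. Our main result is Theorem 3.5. For infinite-dimensional $\Theta$, it states that all such problems with finite optimal value have multipliers if and only if one of the following holds:

- $z\in\operatorname{int}(K)$;
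- $\operatorname{cone}(K-z)$ is polyhedral, and $u$ and $z$ are nontangential points of $\Theta$ and $K$, respectively.

The sufficiency part strictly extends the two theorems of [11] and their polyhedral refinement. Its proof carries the idea of [15] over to general convex sets in infinite dimensions, using a single step of the facial reduction of Borwein and Wolkowicz [2]. The necessity part applies to each individual choice of $(\Theta,u,K,z)$. Neither part requires $\Theta$ to be closed. In the second part, we weaken the separability assumption for the constrained support vector machine (SVM) of [11].

Section 2 introduces nontangential points and the geometric tools. Section 3 contains the results on multipliers and duality, and Section 4 treats the SVM.

Throughout, $\mathcal H$ and $\mathcal Z$ are real Hilbert spaces. We write $N(u;\Omega)$ for the normal cone to a convex set, $\operatorname{cone}(\Omega)=\{tw\mid t\ge0,\ w\in\Omega\}$, and $K^\circ=\{\eta\mid\langle\eta,k\rangle\le0\ \text{for all }k\in K\}$. A set is polyhedral if it is defined by finitely many continuous affine inequalities. A point $u\in\Omega$ belongs to $\operatorname{qri}(\Omega)$ exactly when $N(u;\Omega)$ is a subspace. By *Baire's theorem* we mean its consequence that a closed, convex, absorbing subset of a Banach space is a neighborhood of the origin.

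## 2. Geometric Tools from Convex Analysis

### 2.1. Nontangential points

Let $\Omega\subset\mathcal H$ be convex, let $u\in\Omega$, and let $y\in N(u;\Omega)$. The face exposed by $y$ is

$$\Omega_y=\{w\in\Omega\mid\langle y,w-u\rangle=0\}.$$

An inequality $\langle c,w\rangle\le\alpha$ that is valid on $\Omega_y$ is *tight* if equality holds at some point of $\Omega_y$. It *lifts to $\Omega$* if there is $s\in\mathbb R$ such that

$$\langle c,w\rangle+s\langle y,w-u\rangle\le\alpha\quad\text{for all }w\in\Omega. \tag{2.1}$$

In that case (2.1) also holds for every larger $s$.

**Definition 2.1.** A point $u\in\Omega$ is *nontangential*, written $u\in\operatorname{nt}(\Omega)$, if for each $y\in N(u;\Omega)$ every inequality valid on $\Omega_y$ lifts to $\Omega$. We write $u\in\operatorname{nt}_0(\Omega)$ if this is required only of the tight inequalities.

This is a property of the planar images of $\Omega$. The image under $w\mapsto(\langle c,w\rangle,\langle y,w-u\rangle)$ lies in the lower half-plane. Condition (2.1) says that the horizontal axis can be turned slightly clockwise about $(\alpha,0)$ while the image stays below it. Thus all points of a polygon are nontangential, whereas no boundary point of a disc is.

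**Lemma 2.2.**

(a) We have $\operatorname{qri}(\Omega)\subset\operatorname{nt}(\Omega)\subset\operatorname{nt}_0(\Omega)$.

(b) Let $u\in\operatorname{nt}_0(\Omega)$ and $y\in N(u;\Omega)$. If $c\in N(u;\Omega_y)$, then $c+sy\in N(u;\Omega)$ for all large $s$. Consequently, $N(u;\Omega)+\mathbb Ry=N(u;\Omega_y)$, and this set is closed.

(c) Let $K$ be a closed convex cone and $z\in K$. Then $z\in\operatorname{nt}(K)$ if and only if, for all $n\in N(z;K)$ and $h\in(K_n)^\circ$, we have $h+sn\in K^\circ$ for all large $s$. If $K$ is polyhedral, then $\operatorname{nt}(K)=K$.

*Proof.* (a) If $u\in\operatorname{qri}(\Omega)$, then $\Omega_y=\Omega$ for every normal $y$, and $s=0$ works. The second inclusion is immediate.

(b) Lift the tight inequality $\langle c,w\rangle\le\langle c,u\rangle$. The inclusion $N(u;\Omega)+\mathbb Ry\subset N(u;\Omega_y)$ always holds.

(c) We have $N(z;K)=K^\circ\cap z^\perp$, so $K_n=K\cap n^\perp$ is a cone. The inequality $\langle h,k\rangle\le\alpha$ is valid on $K_n$ exactly when $h\in(K_n)^\circ$ and $\alpha\ge0$. It lifts exactly when $h+sn\in K^\circ$ for some $s$. For polyhedral $K$, Farkas' lemma gives $(K_n)^\circ=K^\circ+\mathbb Rn$. $\square$

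The next lemma passes from linear to convex inequalities.

**Lemma 2.3.** Let $y\in N(u;\Omega)$, and let $\psi\colon\mathcal H\to\mathbb R$ be continuous and convex with $\psi\ge p$ on $\Omega_y$, where $p\in\mathbb R$. Then there is an inequality $\langle c,w\rangle\le\alpha$, valid on $\Omega_y$, such that

$$\psi(w)\ge p+\alpha-\langle c,w\rangle\quad\text{for all }w\in\mathcal H. \tag{2.2}$$

It is tight if $\psi$ takes the value $p$ on $\Omega_y$. If it lifts, then $\psi(w)-s\langle y,w-u\rangle\ge p$ on $\Omega$ for all large $s$.

*Proof.* Separate the open convex set $\{(w,r)\mid r>\psi(w)\}$ from $\Omega_y\times\{p\}$. Since $\psi$ is finite everywhere, the separating hyperplane is not vertical. It is therefore the graph of a continuous affine function $a\le\psi$ with $a\ge p$ on $\Omega_y$. Write $a(w)=p+\alpha-\langle c,w\rangle$. The last two assertions follow from (2.2) and (2.1). $\square$

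We now compute the nontangential points of two standard kinds of constraint sets.

**Proposition 2.4.** Suppose that $a_j\to0$ weakly in $\mathcal H$, and let $\Theta$ be the closed convex hull of $\{\pm a_j\mid j\in\mathbb N\}$. Then $\operatorname{nt}(\Theta)=\Theta$.

*Proof.* Let $u\in\Theta$ and $y\in N(u;\Theta)$, and put $\rho=\langle y,u\rangle=\sup_j|\langle y,a_j\rangle|$. If $\rho=0$, then $\Theta_y=\Theta$ and there is nothing to prove. Otherwise, since $\langle y,a_j\rangle\to0$, there is $\gamma>0$ such that each $a\in\{\pm a_j\}$ either belongs to $\Theta_y$ or satisfies $\langle y,a-u\rangle\le-\gamma$.

Let $\langle c,w\rangle\le\alpha$ be valid on $\Theta_y$, and choose $s\ge0$ with $s\gamma\ge\sup_j|\langle c,a_j\rangle|-\alpha$. Then (2.1) holds at every $\pm a_j$, and hence on $\Theta$. $\square$

**Remark 2.5.** The proposition applies to $\Theta=\{w\in\ell^2\mid\sum_j|w_j|\le1\}$. At $u=(1,0,0,\dots)$, the normal cone is $\{y\mid |y_j|\le y_1\text{ for all }j\}$, which is infinite-dimensional and contains no line. If we had $\Theta=\Omega\cap P$ with $P$ polyhedral and $u\in\operatorname{qri}(\Omega)$, this cone would be the sum of a subspace and a finitely generated cone by [6, Theorem 4.1]. Hence nontangential points go beyond those obtained by combining quasi-relative interiors with polyhedra.

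**Proposition 2.6.** Let $\mu$ be $\sigma$-finite and $\Theta=L^2_+(\mu)$. Both $\operatorname{nt}(\Theta)$ and $\operatorname{nt}_0(\Theta)$ consist of those $u\ge0$ whose zero set is, up to a null set, a finite (possibly empty) union of atoms.

*Proof.* The normals at $u$ are the functions $y\le0$ vanishing outside $\{u=0\}$. Suppose that this set is a finite union of atoms. If $\langle c,w\rangle\le\alpha$ is valid on $\Theta_y$, then $\alpha\ge0$ and $c\le0$ on $\{y=0\}$. The set $\{y<0\}$ consists of finitely many atoms, so $c+sy\le0$ for large $s$. This gives (2.1).

Otherwise, $\{u=0\}$ contains a sequence of disjoint sets of positive finite measure. Let $\chi_j$ be their indicator functions, normalized in $L^2$, and put $y=-\sum_j4^{-j}\chi_j$ and $c=\sum_j2^{-j}\chi_j$. Then $\langle c,\cdot\rangle=0$ on $\Theta_y$. For each $s$, however, $\langle c+sy,\chi_j\rangle>0$ when $j$ is large. Thus a tight inequality fails to lift. $\square$

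For nonatomic $\mu$ we recover only the quasi-relative interior, in agreement with [14].

### 2.2. Polyhedrality of normal cones

The following lemma is a form of the characterizations of polyhedral cones due to Mirkil [10] and Klee [8]. We include a proof.

**Lemma 2.7.** Let $N$ be a finite-dimensional closed convex cone such that $N+\mathbb Rn$ is closed for every $n\in N$. Then $N$ is finitely generated.

*Proof.* The closedness hypothesis passes to $N\cap V$ for any subspace $V$, because $(N\cap V)+\mathbb Rn=(N+\mathbb Rn)\cap V$ for $n\in N\cap V$. It also passes to $N+\mathbb Rr$ for $r\in N$, because $N+\mathbb Rr+\mathbb Rn=N+\mathbb R(r+n)$ for $n\in N$.

We use induction on the dimension, the case $N=\{0\}$ being trivial. If $N$ contains a line $\mathbb Rr$, then $N=\mathbb Rr+(N\cap r^\perp)$, and the induction hypothesis applies.

Now suppose that $N$ contains no line, and let $r\in N$ be a unit vector. By the preceding case, $\operatorname{cone}(N-r)=N+\mathbb Rr$ is generated by finitely many vectors of $N-r$. The convex hull of these vectors and $0$ contains all sufficiently short vectors of this cone. Hence $2r'-r\in N$ whenever $r'\in N$ is close enough to $r$. A unit vector $r'\ne r$ with this property is the midpoint of $r$ and $2r'-r$, so it does not span an extreme ray.

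Thus the unit vectors spanning extreme rays have no accumulation point. They are finite in number, and they generate $N$. $\square$

For sets with interior points, the behavior in Remark 2.5 cannot occur, and Definition 2.1 involves only finitely many faces. We use the theorem of Lindenstrauss [9] that the unit ball of an infinite-dimensional dual Banach space has a finite-dimensional section that is not a polytope. Related arguments for infinite-dimensional polytopes appear in [5].

**Theorem 2.8.** If $\operatorname{int}(\Omega)\ne\emptyset$ and $u\in\operatorname{nt}_0(\Omega)$, then $N=N(u;\Omega)$ is finitely generated. Whenever $N$ is finitely generated, it suffices in Definition 2.1 to test one normal from the relative interior of each face of $N$.

*Proof.* By Lemmas 2.2(b) and 2.7, the intersection of $N$ with any finite-dimensional subspace is finitely generated. Fix $\hat w\in\operatorname{int}(\Omega)$. The set $B=\{y\in N\mid\langle y,u-\hat w\rangle=1\}$ is closed and bounded and meets every ray of $N$. It remains to show that $B$ is finite-dimensional.

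Suppose not. Let $V$ be the closed affine hull of an affinely independent sequence in $B$. Choose $(y_k)$ dense in $B'=B\cap V$, and put $\bar y=\sum_{k\ge1}2^{-k}y_k\in B'$. The convex cone

$$\operatorname{cone}(B'-\bar y)=(N+\mathbb R\bar y)\cap(V-\bar y)$$

is closed and contains every $\pm(y_k-\bar y)$. Hence it equals $V-\bar y$. By Baire's theorem, $(B'-\bar y)\cap(\bar y-B')$ is the unit ball of an equivalent norm on the infinite-dimensional Hilbert space $V-\bar y$. All its finite-dimensional sections are polytopes, contrary to [9].

Finally, let $y$ and $y'$ lie in the relative interior of the same face of $N$. Then $y-\varepsilon y'$ and $y'-\varepsilon y$ belong to $N$ for small $\varepsilon>0$. So $y$ and $y'$ expose the same face of $\Omega$ and lift the same inequalities. $\square$

### 2.3. Orthogonal segments in convex sets

The next lemma will allow us to construct problems without multipliers on an arbitrary infinite-dimensional convex set.

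**Lemma 2.9.** Let $\Theta\subset\mathcal H$ be an infinite-dimensional convex set containing $0$. There exist an orthonormal sequence $(e_j)$, points $x_j\in\Theta$, and numbers $\delta_j>0$ such that

$$\langle e_i,x_j\rangle=0\quad\text{and}\quad x_j\pm\delta_je_j\in\Theta\qquad\text{for all }i,j.$$

*Proof.* Choose linearly independent $\theta_1,\theta_2,\ldots\in\Theta$. Put $\Delta_k=\operatorname{co}\{0,\theta_1,\dots,\theta_{2k}\}$ and $V_k=\operatorname{span}\Delta_k$. We construct $x_k\in\operatorname{ri}(\Delta_k)$ and $e_k\in V_k$ recursively. Start with any $x_1\in\operatorname{ri}(\Delta_1)$ and a unit vector $e_1\in V_1\cap x_1^\perp$.

For $k\ge2$, let $Ew=(\langle e_i,w\rangle)_{i<k}$. This mapping takes $V_{k-1}$ onto $\mathbb R^{k-1}$, and $Ex_{k-1}=0$. Therefore

$$0\in\operatorname{int}E(\Delta_{k-1})\subset\operatorname{int}E(\Delta_k)=E(\operatorname{ri}\Delta_k).$$

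Choose $x_k\in\operatorname{ri}(\Delta_k)$ with $Ex_k=0$. As $\dim V_k=2k$, some unit vector $e_k\in V_k$ is orthogonal to $e_1,\dots,e_{k-1},x_1,\dots,x_k$. Finally, $x_k\pm\delta_ke_k\in\Delta_k$ for small $\delta_k>0$. $\square$

## 3. Lagrange Multipliers and Duality via Nontangential Points

### 3.1. Problem statement

Let $\Theta\subset\mathcal H$ be convex, and let $K\subset\mathcal Z$ be a closed convex cone. Consider

$$\min f(w)\quad\text{s.t.}\quad g_i(w)\le0\ \ (i=1,\dots,m),\qquad Aw-b\in K,\qquad w\in\Theta, \tag{3.1}$$

where $f,g_i\colon\mathcal H\to\mathbb R$ are continuous and convex, $A\colon\mathcal H\to\mathcal Z$ is continuous and linear, and $b\in\mathcal Z$. Problem (1.1) is the case $K=\{0\}\subset\mathbb R^q$. The Lagrange function is

$$\mathcal L(w,\lambda,\eta)=f(w)+\sum_{i=1}^m\lambda_ig_i(w)+\langle\eta,Aw-b\rangle,\qquad(\lambda,\eta)\in\mathbb R^m_+\times K^\circ.$$

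Let $p$ be the optimal value of (3.1), and let $d=\sup_{\lambda,\eta}\inf_{w\in\Theta}\mathcal L(w,\lambda,\eta)$. We always have $d\le p$, so $p=d$ if $p=-\infty$. For finite $p$, a *multiplier* is a pair $(\lambda,\eta)\in\mathbb R^m_+\times K^\circ$ with $\mathcal L(\cdot,\lambda,\eta)\ge p$ on $\Theta$. A multiplier exists exactly when $p=d$ and the dual problem has an optimal solution.

The KKT conditions at a feasible point $w_0$ ask for $(\lambda,\eta)\in\mathbb R^m_+\times K^\circ$ such that

$$\begin{gathered}0\in\partial f(w_0)+\sum_{i=1}^m\lambda_i\partial g_i(w_0)+A^*\eta+N(w_0;\Theta),\\ \lambda_ig_i(w_0)=0\ \ (i=1,\dots,m),\qquad\langle\eta,Aw_0-b\rangle=0.\end{gathered} \tag{3.2}$$

By the subdifferential sum rule, (3.2) says that $w_0$ minimizes $\mathcal L(\cdot,\lambda,\eta)$ on $\Theta$ with value $f(w_0)$. Thus (3.2) holds if and only if $w_0$ is optimal and $(\lambda,\eta)$ is a multiplier.

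Fix $\Theta$, $K$, $u\in\Theta$ and $z\in K$. Let $\mathfrak P(u,z)$ be the class of all problems (3.1), with any $m\ge0$, such that

$$g_i(u)<0\ \ (i=1,\dots,m)\qquad\text{and}\qquad Au-b=z.$$

**Definition 3.1.** Condition $(\mathrm{NT})$ holds at $(u,z)$ if either $z\in\operatorname{int}(K)$ or the following are all satisfied:

(a) $\operatorname{cone}(K-z)$ is polyhedral;

(b) $z\in\operatorname{nt}(K)$;

(c) $u\in\operatorname{nt}(\Theta)$.

Condition $(\mathrm{NT}_0)$ is obtained by replacing (c) with $u\in\operatorname{nt}_0(\Theta)$.

In the proofs of this section we translate so that $u=0$. Then $Aw-b=Aw+z$.

### 3.2. Existence of Lagrange multipliers and strong duality

We begin with a lemma based on the usual perturbation argument.

**Lemma 3.2.** Let $F\subset\mathcal H$ be convex with $0\in F$, let $G\subset\mathcal Z$ be a closed convex cone with $z\in G$, and put $S=G-z-A(F)$. Suppose that:

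(a) $\operatorname{cone}(G-z)$ contains a closed subspace $M$ of finite codimension in $\mathcal Z$;

(b) every continuous linear functional that is nonpositive on $S$ vanishes on $S$.

Let $\varphi\colon\mathcal H\to\mathbb R$ be convex with $\varphi\ge p\in\mathbb R$ on $\{w\in F\mid Aw+z\in G\}$. Then there is $\eta\in G^\circ$ such that $\varphi(w)+\langle\eta,Aw+z\rangle\ge p$ for all $w\in F$.

*Proof.* The convex cone $D=\operatorname{cone}(S)$ contains $M$. Hence $D=M+D_0$, where $D_0=D\cap M^\perp$ is finite-dimensional. If $D_0$ were not a subspace, some $n\in M^\perp$ would be nonpositive and not identically zero on $D_0$, contrary to (b). So $D$ is a closed subspace.

Define a convex function on $D$ by

$$v(\zeta)=\inf\{\varphi(w)\mid w\in F,\ Aw+z+\zeta\in G\}.$$

Then $p\le v(0)\le\varphi(0)$, and $v<\infty$ on $S$. Moreover, $v\le\varphi(0)$ on $(G-z)\cap M$, which is a neighborhood of $0$ in $M$ by Baire's theorem. Choose a basis $(d_i)$ of $D_0$ with $\pm d_i\in S$. By convexity, $v$ is bounded above on the convex hull of $(G-z)\cap M$ and the points $\pm d_i$. This hull is a neighborhood of $0$ in $D$.

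Consequently, $v$ is proper and has a subgradient $\eta\in D$ at $0$. For $w\in F$ and $k\in G$, we get

$$\varphi(w)\ge v(k-z-Aw)\ge p+\langle\eta,k-z-Aw\rangle.$$

Since $G$ is a cone, this forces $\eta\in G^\circ$. Taking $k=0$ completes the proof. $\square$

**Theorem 3.3.** Consider a problem in $\mathfrak P(u,z)$.

(a) Under $(\mathrm{NT})$, we have $p=d$, and the dual problem has an optimal solution if $p$ is finite.

(b) Under $(\mathrm{NT}_0)$, a feasible point $w_0$ is optimal if and only if it satisfies the KKT conditions.

*Proof.* We must find a multiplier, assuming in (a) that $p$ is finite and in (b) that $w_0$ is optimal. Conditions (a) and (b) of Definition 3.1 also hold when $z\in\operatorname{int}(K)$. In that case the vectors $\bar n$ and $y$ below are zero, so no property of $u$ will be needed.

*Step 1: the inequality constraints.* Let $\Omega=\{w\in\Theta\mid Aw+z\in K\}$. The open convex set

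$$\{r\in\mathbb R^{m+1}\mid f(w)-p<r_0\text{ and }g_i(w)<r_i\ (i=1,\dots,m)\text{ for some }w\in\Omega\}$$

does not contain $0$. Separation gives a nonzero $(\lambda_0,\lambda)\ge0$ with $\lambda_0(f-p)+\sum_i\lambda_ig_i\ge0$ on $\Omega$. Evaluation at $u$ shows that $\lambda_0>0$. After scaling,

$$\varphi=f+\sum_i\lambda_ig_i\ge p\quad\text{on }\Omega.$$

*Step 2: choice of the faces.* The cone $N(z;K)$ is the polar of a polyhedral cone, so it is finite-dimensional. Hence so is the convex cone

$$C=\{n\in N(z;K)\mid -A^*n\in N(0;\Theta)\}.$$

Choose $\bar n\in\operatorname{ri}(C)$, and put

$$y=-A^*\bar n,\qquad F=\Theta_y,\qquad G=K\cap\bar n^\perp,\qquad S=G-z-A(F).$$

Every element of $C$ is nonpositive on $S$, and $\bar n$ vanishes on $S$.

We verify the assumptions of Lemma 3.2. The largest subspace $M$ contained in the polyhedral cone $\operatorname{cone}(K-z)$ is closed and has finite codimension. It is orthogonal to $\bar n$, so $M\subset\operatorname{cone}(G-z)$.

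Next, let $n$ be nonpositive on $S$. Then $n\in N(z;G)$ and $-A^*n\in N(0;F)$. For large $s$, Lemma 2.2(b) gives

$$n+s\bar n\in N(z;K)\qquad\text{and}\qquad -A^*n+sy\in N(0;\Theta).$$

Thus $n'=n+s\bar n\in C$. Since $\bar n\in\operatorname{ri}(C)$, we also have $\bar n-\varepsilon n'\in C$ for some $\varepsilon>0$. It follows that both $n'$ and $-n'$ are nonpositive on $S$. Hence $n$ vanishes on $S$.

Lemma 3.2 now provides $\eta_0\in G^\circ$ such that

$$\psi(w)=\varphi(w)+\langle\eta_0,Aw+z\rangle\ge p\quad\text{for all }w\in F.$$

*Step 3: lifting.* In case (b), feasibility of $w_0$ gives

$$0\ge\langle\bar n,Aw_0+z\rangle=-\langle y,w_0\rangle\ge0.$$

So $w_0\in F$ and $Aw_0+z\in G$, whence $p\le\psi(w_0)\le f(w_0)=p$. The inequality supplied by Lemma 2.3 is therefore tight in case (b), and it lifts in both cases. For all large $s$ we obtain

$$\varphi(w)+\langle\eta_0+s\bar n,Aw+z\rangle=\psi(w)-s\langle y,w\rangle\ge p\quad\text{for all }w\in\Theta.$$

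By Lemma 2.2(c), $\eta_0+s\bar n\in K^\circ$ for large $s$. Then $(\lambda,\eta_0+s\bar n)$ is a multiplier. $\square$

**Remark 3.4.** For polyhedral $K$, conditions (a) and (b) of Definition 3.1 are automatic. Since $\operatorname{qri}(\Theta)\subset\operatorname{nt}(\Theta)$, Theorem 3.3 contains [11, Theorems 3.7, 3.10 and 3.17]. The strict inequalities are used only in Step 1, so they may hold at a feasible point other than $u$. For the sets in Proposition 2.4, finitely many affine constraints need no qualification beyond feasibility.

### 3.3. Necessity of the Slater condition

We now prove the main result: the assumptions of Theorem 3.3 cannot be weakened for any infinite-dimensional set $\Theta$ and any cone $K$.

**Theorem 3.5.** Let $u\in\Theta$ and $z\in K$. Suppose that $\Theta$ is infinite-dimensional or that $K$ is polyhedral.

(a) Every problem in $\mathfrak P(u,z)$ with finite optimal value has a multiplier if and only if $(\mathrm{NT})$ holds.

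(b) Every optimal solution of every problem in $\mathfrak P(u,z)$ satisfies the KKT conditions if and only if $(\mathrm{NT}_0)$ holds.

In either statement, if the condition fails, there is a counterexample with $m=0$, $f$ affine and $A$ compact.

*Proof.* Sufficiency is Theorem 3.3. For necessity, assume the stated property for problems with $m=0$, $f$ affine and $A$ compact. Suppose that $z\notin\operatorname{int}(K)$, and put

$$T=\operatorname{cone}(K-z),\qquad N=N(z;K)=T^\circ.$$

*Step 1: the condition on $u$.* By Baire's theorem there is $v\in\mathcal Z\setminus T$. Let $y\in N(0;\Theta)$, and let $\langle c,w\rangle\le\alpha$ be valid on $\Theta_y$; in case (b), let it be tight. Take

$$Aw=-\langle y,w\rangle v,\qquad f(w)=-\langle c,w\rangle.$$

Since $z+tv\notin K$ for $t>0$, the feasible set is $\Theta_y$. Thus $p\ge-\alpha$, and in case (b) an optimal solution exists. A multiplier $\eta\in K^\circ$ gives

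$$\langle c,w\rangle+\langle\eta,v\rangle\langle y,w\rangle\le\alpha+\langle\eta,z\rangle\le\alpha\quad\text{for all }w\in\Theta.$$

Hence $u\in\operatorname{nt}(\Theta)$ in case (a), and $u\in\operatorname{nt}_0(\Theta)$ in case (b). This finishes the proof for polyhedral $K$.

From now on, let $\Theta$ be infinite-dimensional, and take $e_j,x_j,\delta_j$ from Lemma 2.9. Every problem constructed below has an optimal solution, so it has a multiplier in both cases. We use compact operators

$$Aw=\sum_j\langle e_j,w\rangle a_j,\qquad\text{where }\sum_j\|a_j\|<\infty. \tag{3.3}$$

Suppose that $f(w)=-\sum_j\gamma_j\langle e_j,w\rangle$ with $\gamma\in\ell^2$, and that $w=0$ is optimal. A multiplier then satisfies $f(w)+\langle\eta,Aw+z\rangle\ge0$ on $\Theta$. Taking $w=0$ gives $\langle\eta,z\rangle=0$. Taking next $w=x_j\pm\delta_je_j$, we conclude that

$$\eta\in N\qquad\text{and}\qquad\langle\eta,a_j\rangle=\gamma_j\ \text{ for all }j. \tag{3.4}$$

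*Step 2: $T$ is closed.* Suppose that $v\in\overline T\setminus T$. Take $a_1=v$ and $\gamma_1=1$, with all other $a_j$ and $\gamma_j$ equal to zero. Every feasible $w$ satisfies $\langle e_1,w\rangle\le0$, so $0$ is optimal. By (3.4), some $\eta\in T^\circ$ has $\langle\eta,v\rangle=1$. This contradicts $v\in\overline T$.

*Step 3: $N$ is finite-dimensional.* Otherwise, choose linearly independent unit vectors $n_1,n_2,\ldots\in N$, and put $\hat n=\sum_k2^{-k}n_k$. Choose an orthonormal sequence $(\xi_j)$ in $\operatorname{span}\{n_k\mid k\in\mathbb N\}\cap\hat n^\perp$. Take $a_j=2^{-j}\xi_j$ and $\gamma_j=2^{-j}$.

If $w$ is feasible, then $\langle n_k,Aw\rangle\le0$ for all $k$, while

$$\sum_k2^{-k}\langle n_k,Aw\rangle=\langle\hat n,Aw\rangle=0.$$

Hence $Aw$ is orthogonal to every $n_k$, and so to every $\xi_j$. This means that $\langle e_j,w\rangle=0$ for all $j$. Thus $f$ vanishes on the feasible set, and $0$ is optimal. Now (3.4) gives $\langle\eta,\xi_j\rangle=1$ for all $j$, contrary to Bessel's inequality.

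*Step 4: $z\in\operatorname{nt}(K)$.* Suppose not. By Lemma 2.2(c), there are a unit vector $n\in N$, a vector $h\in(K\cap n^\perp)^\circ$, and unit vectors $k_j\in K$ such that

$$\langle h+jn,k_j\rangle>0\quad\text{for all }j\ge1. \tag{3.5}$$

Let $r_j=k_j-\langle n,k_j\rangle n$. Define $A$ by (3.3) with

$$a_1=-\frac{2}{\delta_1}z,\qquad a_{j+1}=2^{-j}r_j,$$

and let $f(w)=-\langle h,Aw+z\rangle$. Since $Aw+z\in n^\perp$ for all $w$, we have $f\ge0$ on the feasible set. The point $\bar w=\frac12(x_1+\delta_1e_1)\in\Theta$ satisfies $A\bar w+z=0$. So it is optimal and $p=0$.

A multiplier $\eta\in K^\circ$ satisfies $\langle\eta-h,Aw+z\rangle\ge0$ on $\Theta$. At the point

$$w=\tfrac12(x_1+\delta_1e_1)+\tfrac12(x_{j+1}+\delta_{j+1}e_{j+1})\in\Theta,$$

we have $Aw+z=2^{-j-1}\delta_{j+1}r_j$. Hence $\langle h-\eta,r_j\rangle\le0$, and

$$\langle h,k_j\rangle\le\langle h-\eta,k_j\rangle\le\langle n,k_j\rangle\langle h-\eta,n\rangle.$$

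Because $\langle n,k_j\rangle\le0$, it follows that

$$\langle h+jn,k_j\rangle\le\langle n,k_j\rangle\big(j+\langle h-\eta,n\rangle\big)\le0$$

for large $j$. This contradicts (3.5).

*Step 5: $T$ is polyhedral.* By Step 4 and Lemma 2.2(b), $N+\mathbb Rn$ is closed for every $n\in N$. By Step 3 and Lemma 2.7, $N$ is finitely generated. Step 2 and the bipolar theorem give $T=N^\circ$, which is polyhedral. $\square$

Taking $K=\{0\}\subset\mathbb R^q$ gives the sharp form of the theorems of [11].

**Corollary 3.6.** Let $\Theta$ be any convex set, let $u\in\Theta$, and fix $q\ge1$. Consider the problems (1.1) with $g_i(u)<0$ for all $i$ and $Au=b$. All those with finite optimal value have a multiplier if and only if $u\in\operatorname{nt}(\Theta)$. The KKT conditions characterize optimality in all of them if and only if $u\in\operatorname{nt}_0(\Theta)$.

In particular, a Slater point that works for one equation and linear objectives works for any finite number of equations and all continuous convex objectives.

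**Remark 3.7.** (a) Let $K=\ell^2_+$, which has empty interior. If $z\in K$ has infinitely many zero entries, then $N(z;K)$ is infinite-dimensional. Otherwise, $\operatorname{cone}(K-z)$ is not closed. Indeed, its closure contains every $v\in\ell^2$ supported on $\{j\mid z_j>0\}$, including those with $\inf_jv_j/z_j=-\infty$. So for this cone, no position of the Slater point guarantees multipliers on any infinite-dimensional $\Theta$.

(b) The inequalities $g_i(u)<0$ cannot be relaxed to $g_i(u)\le0$ unless $\Theta=\{u\}$. For $x\in\Theta\setminus\{u\}$, minimizing $-\langle x-u,w-u\rangle$ over $\Theta$ subject to $\|w-u\|^2\le0$ admits no multiplier.

(c) Some restriction on $\Theta$ or $K$ is needed in Theorem 3.5, since multipliers always exist when $\Theta=\{u\}$.

### 3.4. Duality without attainment

The conclusion stated in [11, Theorem 3.17] is the equality $p=d$. We also determine the weakest Slater condition for this conclusion alone, for problem (1.1). Let $\mathcal F(u)$ be the smallest family of sets that contains $\Theta$ and contains $F_y$ whenever it contains $F$ and $y\in N(u;F)$.

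**Theorem 3.8.** For a convex set $\Theta$ and $u\in\Theta$, the following are equivalent:

(a) We have $p=d$ for every problem (1.1), with any $m$ and $q$, such that $g_i(u)<0$ for all $i$ and $Au=b$.

(b) For all $F\in\mathcal F(u)$ and $y\in N(u;F)$, every inequality $\langle c,w\rangle\le\alpha$ with $\alpha>\sup_{w\in F_y}\langle c,w\rangle$ lifts to $F$.

*Proof.* (a)$\Rightarrow$(b). Write $F=\{w\in\Theta\mid\langle y_i,w\rangle=0\text{ for }i<q\}$ with suitable $q$ and $y_i$, and put $y_q=y$. Minimize $-\langle c,w\rangle$ over $\Theta$ subject to $\langle y_i,w\rangle=0$ for $i\le q$. Since $d=p>-\alpha$, some $\eta\in\mathbb R^q$ satisfies

$$\langle c,w\rangle-\sum_{i=1}^q\eta_i\langle y_i,w\rangle\le\alpha\quad\text{for all }w\in\Theta.$$

Restricting to $F$ gives the required lifting.

(b)$\Rightarrow$(a). We may assume that $p$ is finite. Take $\varphi$ from Step 1 of the proof of Theorem 3.3. We claim that for all $F\in\mathcal F(0)$ and $\varepsilon>0$ there is $\eta\in\mathbb R^q$ with

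$$\varphi(w)+\langle\eta,Aw\rangle\ge p-\varepsilon\quad\text{for all }w\in F.$$

The case $F=\Theta$ then gives $d\ge p$.

We argue by induction on $\dim A(F)$. If every functional nonpositive on $-A(F)$ vanishes there, Lemma 3.2 with $G=\{0\}$ proves the claim. This covers dimension zero. Otherwise, choose $n$ nonpositive and not identically zero on $-A(F)$. Then $y=-A^*n\in N(0;F)$ and $\dim A(F_y)<\dim A(F)$.

By induction, $\psi=\varphi+\langle\eta_0,A\,\cdot\,\rangle\ge p-\varepsilon/2$ on $F_y$ for some $\eta_0$. Take $(c,\alpha)$ from Lemma 2.3, with $p-\varepsilon/2$ in place of $p$. By (b), the inequality $\langle c,w\rangle\le\alpha+\varepsilon/2$ lifts to $F$. Hence $\psi(w)-s\langle y,w\rangle\ge p-\varepsilon$ on $F$ for some $s$, and $\eta=\eta_0+sn$ proves the claim. $\square$

In contrast with Corollary 3.6, testing a single equation is not enough here.

**Example 3.9.** Let

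$$L=\{x\in\mathbb R^3\mid x_1,x_3\ge0,\ x_2^2\le x_1x_3\},\qquad\Theta=\{(x,t)\mid\operatorname{dist}(x,L)^2\le t\},$$

and let $u=0$. Since $\Theta$ contains $\{(x,t)\mid\|x\|^2\le t\}$, its nonzero normals at $0$ are the positive multiples of $(0,-1)$. They expose $L\times\{0\}$. For $c\in L^\circ$, $\alpha>0$ and $(x,t)\in\Theta$,

$$\langle c,x\rangle\le\|c\|\sqrt t\le\alpha+\frac{\|c\|^2}{4\alpha}\,t.$$

Thus the condition in Theorem 3.8(b) holds for $F=\Theta$, and the proof above gives $p=d$ whenever $q=1$. However, minimizing $x_2$ over $\Theta$ subject to $t=0$ and $x_1=0$ gives $p=0$ and $d=-\infty$, because $x_2+\eta x_1$ is unbounded below on $L$ for every $\eta$.

## 4. An Application to the Constrained Support Vector Machine

Let $\mathbf x_1,\dots,\mathbf x_m\in\mathcal H$ have labels $\sigma_i\in\{-1,1\}$, and let $\Theta$ be closed and convex. The hard-margin constrained SVM of [11] is

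$$\min\tfrac12\|w\|^2\quad\text{s.t.}\quad\sigma_i\langle\mathbf x_i,w\rangle\ge1\ \ (i=1,\dots,m),\qquad w\in\Theta. \tag{4.1}$$

With $v(\lambda)=\sum_i\lambda_i\sigma_i\mathbf x_i$, its Lagrange function is

$$\tfrac12\|w-v(\lambda)\|^2-\tfrac12\|v(\lambda)\|^2+\sum_i\lambda_i.$$

The dual problem, derived in [11], is therefore

$$\max_{\lambda\in\mathbb R^m_+}\ \sum_i\lambda_i-\tfrac12\|v(\lambda)\|^2+\tfrac12\operatorname{dist}(v(\lambda),\Theta)^2. \tag{4.2}$$

In [11, Theorems 4.5 and 4.6], solvability of (4.2) and recovery of the primal solution are proved when (4.1) has a feasible point in $\operatorname{qri}(\Theta)$.

**Theorem 4.1.** Suppose that (4.1) has a feasible point in $\operatorname{nt}_0(\Theta)$. Then (4.1) has a unique optimal solution $w_0$, problem (4.2) has an optimal solution, and the optimal values agree. For every dual optimal $\lambda$, the point $w_0$ is the projection of $v(\lambda)$ onto $\Theta$. If $\Theta$ is as in Proposition 2.4, these conclusions hold whenever (4.1) is feasible.

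*Proof.* The feasible set is nonempty, closed and convex, so it has a unique point $w_0$ of least norm. Apply Theorem 3.3(b) with no functions $g_i$, with $K=-\mathbb R^m_+$, and with $Aw-b=(1-\sigma_i\langle\mathbf x_i,w\rangle)_{i=1}^m$. This gives a multiplier, and hence dual attainment and equality of the values. Every dual optimal $\lambda$ is then a multiplier, so $w_0$ minimizes $\|w-v(\lambda)\|$ over $\Theta$. The last assertion follows from Proposition 2.4. $\square$

**Example 4.2.** Let $\Theta_r=\{w\in\ell^2\mid\sum_j|w_j|\le r\}$, and suppose that the data are separable, so that (4.1) is feasible for some $r$. By weak compactness there is a smallest feasible radius $r_*>0$. This radius selects the classifiers of maximal $\ell^1$-normalized margin.

At $r_*$, the assumption of [11] fails for every such data set. Indeed, put $Bw=(\sigma_i\langle\mathbf x_i,w\rangle)_{i=1}^m$. A feasible $u\in\operatorname{qri}(\Theta_{r_*})$ would satisfy $Bu\in\operatorname{ri}B(\Theta_{r_*})$. Since $0\in B(\Theta_{r_*})$, we would have $(1+\varepsilon)Bu=Bw$ for some $\varepsilon>0$ and $w\in\Theta_{r_*}$. Then $w/(1+\varepsilon)$ would be feasible for a smaller radius, which is impossible. Theorem 4.1 applies for every $r\ge r_*$, including $r_*$ itself.
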